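# When Does Stochastic Gradient Langevin Dynamics Leak Typical Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from a Bayesian posterior can be differentially private while an intermediate iterate of Stochastic Gradient Langevin Dynamics (SGLD) is not. The known example uses a dataset that the model would essentially never generate. We show that the failure also occurs on data drawn from the model itself. For Gaussian linear regression with $n$ records, $d$ features and covariate condition number $\kappa$, we find both ends of the nonprivate interim region and the exponent of the privacy loss throughout it. With a standard normal prior, the posterior is private whenever $d$ is polynomially smaller than $n$. Yet small-step SGLD exposes every record once $d$ passes $n^{1/2+1/(2\kappa)}$. Below this threshold, it is private at every stopping time.

## I. Introduction

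A trained model can reveal the records on which it was trained. Differential Privacy (DP) [2] limits this risk by requiring that no single record change the distribution of the output by much. Bayesian learning is randomized by design, and one posterior sample is often private without further noise [3], [5].

In practice, the posterior is sampled approximately, for instance by SGLD [4]. Reference [3] shows that SGLD is private during its first steps and again near convergence. Heller and Fetaya [1] show that its privacy loss can be arbitrarily large in between, a period they call the interim region.

Their example is a one-dimensional regression in which all records but one are identical, and the true slope lies more than $n$ prior standard deviations from zero. The prior gives such slopes probability $e^{-\Omega(n^2)}$. One could therefore hope that the leak comes from a badly misspecified model. Their theorem also concerns one record at one step, so it does not say where the leak begins or ends.

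**Our Contributions:**

- We prove that the leak occurs with high probability when the parameter is drawn from the prior, the data are drawn from the likelihood, and SGLD starts from the prior. In polynomially growing dimension it affects all $n$ records, for any fixed $\delta\in(0,1)$.
- We prove matching upper bounds. With prior variance $\tau^2$, a polynomially large leak exists exactly when $(d/n)^2(n\tau^2)^{1-1/\kappa}$ is polynomially large. This quantity is then the peak loss, up to a factor $n^{o(1)}$.
- We give an explicit membership attack that uses neither the data order nor the stopping time. It tolerates about $d$ unknown records, and no attack tolerates polynomially more.

Thus a correct model, a strongly convex loss and a private posterior together do not make early stopping safe, even on ordinary data.

## II. Related Work

The closest work is [1], from which we take the question and the use of linear regression. There, one record changes the speed at which a scalar iterate crosses a very long distance. Our leak has a different cause: one record tilts the axes of an elongated distribution. This requires at least two dimensions.

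Reference [5] introduces per-instance DP and bounds it for posterior sampling in linear regression; see also [6]. Our posterior bound is of this known type and is included for completeness.

References [7]–[9] bound the privacy loss of the last iterate uniformly in time, under bounds on the gradients or their sensitivity. These bounds do not decrease with time, so they cannot describe a loss that rises and then vanishes. The lower bounds of [8], [10] use specially designed losses. Reference [11] gives per-instance upper bounds for Langevin training of ridge regression, for use in unlearning.

Reference [12] studies one-pass noisy SGD on high-dimensional least squares. It computes privacy for an approximating diffusion, and the transfer to the algorithm rests on a conjecture. We analyze the discrete multi-epoch algorithm and bound its loss from both sides.

Our attack is related to the informed adversary of [13], who exploits stationarity of the training loss, and to the inner-product attacks of [14]. Its optimality follows from a standard mutual information argument, as in [15]. We also use the triangular truncation estimate for Kaczmarz sweeps [16] and the classical Lyapunov–Perron fixed-point method.

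## III. Background

### A. Differential Privacy

**Definition III.1.** Distributions $\mathsf P,\mathsf P'$ are $(\epsilon,\delta)$-*indistinguishable* if every event $S$ satisfies $\mathsf P(S)\le e^\epsilon \mathsf P'(S)+\delta$ and $\mathsf P'(S)\le e^\epsilon \mathsf P(S)+\delta$. An algorithm is $(\epsilon,\delta)$-DP if this holds for its outputs on all neighbouring datasets.

**Definition III.2** (per-instance loss, following [5])**.** Let $D^{(i)}$ be the dataset $D$ with record $i$ replaced by the uninformative record $(0,0)$. Given $\delta$, the loss $\epsilon_i$ is the infimum of all $\epsilon\ge0$ for which the outputs on $D$ and $D^{(i)}$ are $(\epsilon,\delta)$-indistinguishable.

A lower bound on $\epsilon_i$ is a lower bound on the DP parameter over any domain containing both datasets.

### B. Stochastic Gradient Langevin Dynamics

Consider linear regression with unit noise variance and prior $\mathcal N(0,\tau^2I)$. SGLD with batch size one and step size $\eta=2h$ draws $\theta_0$ from the prior and iterates

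$$\theta_j=\theta_{j-1}-h\Big(\tau^{-2}\theta_{j-1}+n\,x_{i_j}\big(x_{i_j}^\top\theta_{j-1}-y_{i_j}\big)\Big)+\sqrt{2h}\,\xi_j, \tag{1}$$

where the $\xi_j\sim\mathcal N(0,I)$ are independent.

The *order* $(i_j)$ is independent of everything else. It may be sampled uniformly *with replacement*. It may instead be *shuffled*, meaning that each epoch is a permutation of the records, with any joint law. The second case includes random reshuffling and the cyclic-SGLD of [1].

We write $\epsilon_i^{\rm sec}$ for the loss of releasing $\theta_T$ while the order stays secret, and $\epsilon_i^{\rm pub}$ for the loss of releasing both. Post-processing gives $\epsilon_i^{\rm sec}\le\epsilon_i^{\rm pub}$. The loss of one posterior sample is $\epsilon_i^{\rm post}$.

## IV. Theoretical Results

We aim to determine the privacy loss of (1) at every stopping time when the model is correct. The dataset $D=\{(x_p,y_p)\}_{p=1}^n$ is generated from independent draws

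$$\theta^*\sim\mathcal N(0,\tau^2I_d),\qquad x_p\sim\mathcal N(0,\Sigma),\qquad \zeta_p\sim\mathcal N(0,1),$$

with $y_p=x_p^\top\theta^*+\zeta_p$.

**Assumption IV.1.** Fix $a\in[0,1)$, $b\ge0$, $k>0$, $\kappa\ge1$, and let $n\to\infty$ with

$$d=n^{a+o(1)},\qquad \tau^2=n^b,\qquad h=n^{-2-k}.$$

The eigenvalues of $\Sigma$ lie in $[1,\kappa]$. For some $\omega_0\to0$ and some integer $d_0=n^{a-o(1)}\ge1$, each of $[1,1+\omega_0]$ and $[\kappa-\omega_0,\kappa]$ contains at least $d_0$ of them. Finally, $n^{-C}\le\delta\le1-1/C$ for a constant $C>1$.

For fixed $\Sigma$, the spectral condition says that its extreme eigenvalues are $1$ and $\kappa$. The condition $k>0$ says that near the posterior, the gradient noise variance, of order $h^2n^2$, is small compared with the injected variance $2h$.

We measure the number of epochs $T/n$ in units of $n^k\ln n$. Suppose that $T/(n^{1+k}\ln n)\to s\in[0,\infty]$, and define

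$$g(s)=\min\Big\{(\kappa-1)s,\ \frac{1+b}{2}-s\Big\}-(1-a),\qquad g(\infty)=-\infty.$$

**Theorem IV.2.** *Under Assumption IV.1, the following hold with probability tending to one over $D$.*

1. *Every record has $\epsilon_i^{\rm post}\le n^{-(1-a)/2+o(1)}$.*
2. *If $g(s)<0$, every record has $\epsilon_i^{\rm sec}\le\epsilon_i^{\rm pub}\le n^{\max\{g(s),\,-(1-a)/2\}+o(1)}$.*
3. *If $g(s)>0$, then*
$$\epsilon_i^{\rm pub}=n^{2g(s)+o(1)}.$$
*If also $k>1-a$, then*
$$\epsilon_i^{\rm sec}\ge n^{\min\{2g(s),\,(k+a-1)/2\}-o(1)}.$$

*Part 3 holds for every record when $a>0$, and for all but $o(n)$ records when $a=0$.*

For $\kappa>1$, the nonprivate interim region is therefore

$$\frac{1-a}{\kappa-1}<s<a+\frac{b-1}{2}.$$

Keeping the order secret leaves this region unchanged when $k>1-a$. It also leaves the exponent unchanged when $k\ge1-a+4g(s)$.

**Corollary IV.3.** *Let $g^*=\frac12(1+b)(1-1/\kappa)-(1-a)$. If $g^*<0$, then $\max_i\epsilon_i^{\rm pub}\to0$ in probability for every sequence of stopping times. If $g^*>0$, the loss peaks at $n^{2g^*+o(1)}$, attained at $s=(1+b)/(2\kappa)$.*

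Indeed, $g^*=\max g$, and every sequence of stopping times has a subsequence along which $s$ exists. Three special cases follow.

- With a standard normal prior, the threshold is $d=n^{1/2+1/(2\kappa)}$.
- In fixed dimension $d\ge2$ with $\kappa>1$, the threshold is $\tau^2=n^{(\kappa+1)/(\kappa-1)}$.
- In dimension one, $\kappa=1$ and there is no leak.

For example, take $\tau=1$, $d=\lfloor n^{3/4}\rfloor$, $\kappa=4$ and $k=3/4$. Up to factors $n^{o(1)}$, every record has the following loss, whether or not the order is secret.

| Output | Privacy loss |
|---|---|
| SGLD, $s<1/12$ | polynomially small |
| SGLD, $1/12<s\le1/8$ | $n^{6s-1/2}$ |
| SGLD, $1/8\le s<1/4$ | $n^{1/2-2s}$ |
| SGLD, $s>1/4$ | polynomially small |
| Posterior sample | at most $n^{-1/8}$ |

The reason is geometric. The prior and the posterior have bounded aspect ratio, but SGLD contracts different directions at different rates. In between, its distribution has long axes of length about $\tau n^{-s}$ and short axes of length about $\tau n^{-\kappa s}+n^{-1/2}$. One record tilts these axes by an angle of about $d/n$. The tilt is visible when its product with the aspect ratio exceeds one, and that product is $n^{g(s)}$.

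We do not resolve the boundary $g(s)=0$, the step size $k=0$ used in [1], or secret orders with $k\le1-a$ inside the region. The results are asymptotic, and we report no experiments.

**Notation.** We write $U\lesssim V$ for $U\le n^{o(1)}V$, with a deterministic factor that is uniform over records and steps. An event has *overwhelming probability* if its failure probability decays faster than every power of $n$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

Fix a record $(x,y)=(x_i,y_i)$. Primes denote quantities computed from $D'=D^{(i)}$. With design matrix $X$, the posterior is $\mathcal N(\mu,A^{-1})$, where $A=\tau^{-2}I+X^\top X=A'+xx^\top$. By Claim C.2, the event

$$\mathcal G=\Big\{\|X^\top X/n-\Sigma\|\le\sqrt{d/n}\,\ln^2n,\quad \max_p|x_p|^2\le d\ln^3n\Big\}$$

has overwhelming probability.

### A. Posterior Sampling Privacy

Both upper bounds use Claim C.3: two Gaussians are indistinguishable if they have a linear coupling whose distance is small compared with their shortest axes. For the posterior, the distance is about $\sqrt d/n$ and the axes have length about $n^{-1/2}$.

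**Lemma IV.4.** *With overwhelming probability, $\epsilon_i^{\rm post}\lesssim\sqrt{d/n}$.*

### B. Stochastic Gradient Langevin Dynamics Privacy

The linear part of (1) is described by

$$H_j=\tau^{-2}I+n\,x_{i_j}x_{i_j}^\top,\qquad M_{j,l}=(I-hH_l)\cdots(I-hH_{j+1}),\qquad M=M_{0,T}.$$

Put $t_j=jhn$ and $N=\lceil 1/(hn)\rceil$. In this subsection $s<\infty$, so $e^{-t_T}=n^{-s+o(1)}$ and the run consists of $O(\ln n)$ blocks of at most $N$ steps.

**Definition IV.5.** An order is $\rho$-*regular* if the following hold whenever $0\le j\le l\le T$ and $l-j\le N$.

- We have $\|M_{j,l}-e^{-(l-j)hA}\|\le\rho$ and $\|M'_{j,l}-e^{-(l-j)hA'}\|\le\rho$.
- Each index occurs at most $2n^k$ times among $i_{j+1},\dots,i_l$, and at least $n^k/2$ times if $l-j=N$.

**Lemma IV.6.** *Let $X\in\mathcal G$ and $\ln^2n\le L\le n^k$. Except with probability $e^{-\Omega(L)}$, the order is $\rho$-regular with $\rho\lesssim n^{-k}+(Ln^{a-1-k})^{1/2}$.*

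For the remaining lemmas, condition on $X\in\mathcal G$ and on a $\rho$-regular order with $\rho=n^{-\Omega(1)}$. The remaining variables $\theta^*,\zeta,\theta_0,\xi$ are centered Gaussians, and the iterates are linear in them. Write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, with the expectation over these variables.

**Lemma IV.7.** *For both datasets and all $0\le j\le l\le T$:*

*(a) $e^{-\kappa t_{l-j}}\lesssim\sigma_{\min}(M_{j,l})\le\|M_{j,l}\|\lesssim e^{-t_{l-j}}$.*

*(b) $\|M_{j,l}-e^{-(l-j)hA}\|\lesssim\rho\,e^{-t_{l-j}}$.*

*(c) $\theta_l-\theta^*=M_{0,l}(\theta_0-\theta^*)+W_l$, where $\|w^\top W_l\|_2\lesssim|w|/\sqrt n$ for every fixed $w$.*

These estimates give the coupling needed for the upper bound.

**Lemma IV.8.** *If the two runs share $\theta_0$ and $\xi$, then*
$$\|\theta_T-\theta_T'\|_2\lesssim(d\tau n^{-s}+\sqrt d)/n.$$
*Given also the labels, each iterate is Gaussian with standard deviation $\gtrsim\tau n^{-\kappa s}+n^{-1/2}$ in every direction.*

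For the lower bound, we look along a direction that is short without the record and much longer with it. Let $B$ be a symmetric matrix with $\|B-A\|\lesssim d$. In Theorem IV.2 we take $B=A'$. Put $\omega=\omega_0+1/\ln n$. Let $P$ project onto the eigenspaces of $B/n$ with eigenvalue at least $\kappa-\omega$, and let $Q$ project onto those with eigenvalue at most $1+\omega$. Set

$$u=Px,\qquad v=Qx.$$

Call the record *generic* if $|u|^2,|v|^2\ge d_0/\ln n$.

**Lemma IV.9.** *Let $s>0$ and let the record be generic. If $|w-u|\le n^{-\Omega(1)}|u|$, then*
$$|(M-M')^\top w|\gtrsim n^{a-1-s}|u|.$$

**Lemma IV.10.** *Let $B=A'$. Then $|M'^\top u|\lesssim(n^{-\kappa s}+\rho n^{-s})|u|$. Moreover, there is a vector $w$, determined by $X$ and the order, with*
$$|w-u|\lesssim\rho|u|,\qquad |M'^\top w|\lesssim n^{-\kappa s}|u|.$$

The distinguishing event is that $|w^\top(\theta_T-\mu')|$ is large. When the order is secret, we use $u$ in place of $w$. Appendix A proves the theorem and the lemmas.

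### C. Membership Attack with Hidden Records

Definition III.2 lets the adversary know every other record and all settings of the algorithm. We now remove much of this knowledge.

Hide records $1,\dots,m$. The adversary receives $\theta_T$, the other $n-m$ records, and a candidate $(x,y)$. With equal probability, the candidate is a uniformly chosen hidden record or a fresh record generated from the same $\theta^*$. Let $B$ and $\mu_B$ be the posterior precision and mean given the visible records, and define $P$ from $B$ as above. The attack declares membership when

$$\big|\cos\angle(Px,\ \theta_T-\mu_B)\big|>n^{-\iota}\,\frac{\sqrt d}{n}. \tag{2}$$

**Theorem IV.11.** *Under Assumption IV.1, let $\theta_0\sim\mathcal N(0,\sigma_0^2I)$ with any $0\le\sigma_0\le\tau$.*

1. *Suppose $g(s)>0$, $k>1-a$, and $1\le m\le n^{a-c}$ for a constant $c>0$. For every sufficiently small constant $\iota>0$, attack (2) is correct with probability $1-o(1)$.*
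2. *Suppose $m/(d\ln n)\to\infty$. For any $T\ge1$, every attack is correct with probability at most $1/2+o(1)$, even if it is given $\theta^*$ and the order.*

The proof is in Appendix B.

## Appendix A. SGLD and Posterior Privacy

Throughout, $n$ is large. On $\mathcal G$, the spectra of $A/n$, $A'/n$ and $B/n$ lie in $[1-\omega,\kappa+\omega]$, and

$$0\preceq I-hH_j\preceq(1-h\tau^{-2})I. \tag{3}$$

Hence (1) gives $\|\theta_j\|_2\le(1-h\tau^{-2})\|\theta_{j-1}\|_2+n^{O(1)}$. So there is a constant $C_1$, depending only on the parameters in Assumption IV.1, such that for every order

$$\sup_j\|\theta_j\|_2\le n^{C_1}. \tag{4}$$

The same bounds hold for $D'$.

### A. Theorem IV.2 Proof

Part 1 follows from Lemma IV.4 and a union bound.

**Upper bounds for $s<\infty$.** Apply Lemma IV.6 with $L=\ln^2n$. Write $\theta_T-\theta'_T=\Delta_1+\Delta_2$, where $\Delta_1$ is linear in the labels and $\Delta_2$ is linear in $(\theta_0,\xi)$. Given $D$ and the order, the mean squared distance is $|\Delta_1|^2+\|\Delta_2\|_2^2$. By Claim C.1, $|\Delta_1|\le\|\Delta_1\|_2\ln n$ with overwhelming probability. Lemma IV.8 then lets us apply Claim C.3 with

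$$\Gamma\lesssim\frac{(d\tau n^{-s}+\sqrt d)/n}{\tau n^{-\kappa s}+n^{-1/2}}\lesssim n^{g(s)}+n^{-(1-a)/2}.$$

Thus, with overwhelming probability over $D$ and the order, the two conditional laws are $(\epsilon,\delta/2)$-indistinguishable with $\epsilon\lesssim\Gamma+\Gamma^2$.

By Markov's inequality, with overwhelming probability over $D$ the exceptional orders have probability at most $\delta/2$. Averaging over orders gives $\epsilon_i^{\rm pub}\lesssim\Gamma+\Gamma^2$. A union bound over $i$ proves the upper bounds in parts 2 and 3.

**Upper bound for $s=\infty$.** Let $T_0=\lceil C_0n^{1+k}\ln n\rceil$ for a large constant $C_0$. Apply Lemma IV.6 to the last $T_0$ steps; its proof applies to any such stretch. Restart both runs at step $T-T_0$ from a common fresh prior draw. By (4) and Lemma IV.7(a), this changes each final iterate by at most $n^{-2}$ in $\|\cdot\|_2$.

Lemma IV.8 for the restarted runs now gives $\|\theta_T-\theta_T'\|_2\lesssim\sqrt d/n$ for the original runs. The noise of the last $N$ steps gives standard deviation $\gtrsim n^{-1/2}$ in every direction. The preceding argument therefore applies with $\Gamma\lesssim\sqrt{d/n}$.

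**Lower bounds.** Let $g=g(s)>0$, so that $0<s<\infty$. Put $\alpha=n^{a-1-s}$. The definition of $g$ gives

$$n^{-\kappa s}\le n^{-g}\alpha,\qquad n^{-1/2}\le n^{-g}\tau\alpha. \tag{5}$$

Condition on a design in $\mathcal G$ for which record $i$ is generic. Choose an exponent $\gamma$ and a direction $w$ as follows.

- *Public order.* Take $\gamma=2g$, $L=\ln^2n$, and $w$ from Lemma IV.10.
- *Secret order.* Take $\gamma=\min\{2g,(k+a-1)/2\}$, $L=n^\gamma$, and $w=u$. Since $k+a-1\ge2\gamma$, Lemma IV.6 gives $\rho\lesssim n^{a-1-\gamma/2}$.

In both cases, Lemmas IV.9 and IV.10 and (5) show that every regular order satisfies

$$|M'^\top w|\lesssim n^{-\gamma/2}\alpha|u|,\qquad |M^\top w|\gtrsim\alpha|u|. \tag{6}$$

Fix $0<\iota<\gamma/4$, and let $S$ be the event that the output $\theta$ satisfies

$$|w^\top(\theta-\mu')|>n^{-\iota}\tau\alpha|u|.$$

In the public case, $S$ also requires the order to be regular.

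First run SGLD on $D$. Given the labels and a regular order, $w^\top(\theta_T-\mu')$ is Gaussian. The contribution of $\theta_0$ alone gives it standard deviation at least $\tau|M^\top w|$. By (6) and the bound on a Gaussian density, $S$ fails with probability at most $n^{-\iota+o(1)}$. Hence $\Pr(S\mid D)=1-o(1)$, uniformly over the labels.

Now run SGLD on $D'$, and average over the labels as well. The model is correct, so $\theta^*-\mu'\sim\mathcal N(0,A'^{-1})$. For a regular order, Lemma IV.7(c), (5) and (6) show that $w^\top(\theta_T'-\mu')$ is a centered Gaussian with standard deviation

$$\lesssim\tau|M'^\top w|+|u|/\sqrt n\lesssim n^{-\gamma/2}\tau\alpha|u|.$$

Irregular orders contribute nothing to $S$ in the public case, and at most $e^{-\Omega(n^\gamma)}$ in the secret case. So the averaged probability of $S$ is at most $\exp(-n^{\gamma-3\iota})$. By Markov's inequality, with overwhelming probability over the labels,

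$$\Pr(S\mid D')\le\exp(-n^{\gamma-3\iota}/2).$$

Since $\delta$ is bounded away from one, the inequality $\Pr(S\mid D)\le e^\epsilon\Pr(S\mid D')+\delta$ forces $\epsilon\ge n^{\gamma-4\iota}$.

Take a union bound over the generic records, and let $\iota\to0$ sufficiently slowly. By Claim C.2, with probability $1-o(1)$ all records are generic when $a>0$. When $a=0$, the same claim and Markov's inequality leave only $o(n)$ exceptions. ∎

### B. Posterior Sampling Privacy

**Proof of Lemma IV.4.** We represent a posterior sample by perturbing the prior mean and the labels, as in [17]. For independent standard Gaussians $\chi_0\in\mathbb R^d$ and $\chi_1,\dots,\chi_n\in\mathbb R$, put

$$Z=A^{-1}\Big(\tau^{-1}\chi_0+\sum_px_p(y_p+\chi_p)\Big).$$

Given $D$, this has law $\mathcal N(\mu,A^{-1})$. Define $Z'$ from $D'$ with the same perturbations. Then $A(Z-Z')=x(y+\chi_i-x^\top Z')$, so

$$\mathbb E\big[|Z-Z'|^2\mid D\big]=|A^{-1}x|^2\big((y-x^\top\mu')^2+1+x^\top A'^{-1}x\big).$$

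Given $X\in\mathcal G$, the residual $y-x^\top\mu'$ is a centered Gaussian of variance $1+x^\top A'^{-1}x\le2$. So the right-hand side is $\lesssim d/n^2$ with overwhelming probability. Both covariances are at least $I/(2\kappa n)$, and Claim C.3 applies with $\Gamma\lesssim\sqrt{d/n}$. ∎

### C. Stochastic Gradient Langevin Dynamics Privacy

Let $J=\{l\le T:i_l=i\}$. Regularity gives $|J|\lesssim n^k$, so $hn|J|\lesssim1/n$.

**Proof of Lemma IV.8.** Subtracting the two recursions and unrolling gives

$$\theta_T'-\theta_T=hn\sum_{l\in J}M_{l,T}\,x\,(x^\top\theta'_{l-1}-y). \tag{7}$$

The last factor equals $x^\top(\theta'_{l-1}-\theta^*)-\zeta_i$. By Lemma IV.7, its $\|\cdot\|_2$ norm is $\lesssim\sqrt d\,\tau e^{-t_l}+1$, while $|M_{l,T}x|\lesssim\sqrt d\,e^{-t_{T-l}}$. The triangle inequality proves the first statement.

Given the labels, the covariance of $\theta_T$ is

$$\tau^2MM^\top+2h\sum_{j=1}^TM_{j,T}M_{j,T}^\top.$$

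The first term has least eigenvalue $\gtrsim\tau^2n^{-2\kappa s}$. If $T\ge N$, the last $N$ summands contribute least eigenvalue $\gtrsim hN\ge1/n$. If $T<N$, the first term already contributes $\gtrsim1$. The same argument applies to $D'$. ∎

**Proof of Lemma IV.9.** Write $E_j=e^{-jhB}$. Duhamel's identity

$$e^{-tA}-e^{-tB}=\int_0^te^{-(t-r)A}(B-A)e^{-rB}\,dr$$

gives, for $j\le T$ and for both the operator and the Frobenius norm,

$$\|e^{-jhA}-E_j\|\lesssim n^{-1}\|A-B\|\,e^{-t_j}. \tag{8}$$

The same holds for $A'$. By Lemma IV.7(b), there is thus a constant $c>0$ such that $M_{j,l}$ and $M'_{j,l}$ are both within $n^{-c}e^{-t_{l-j}}$ of $E_{l-j}$. Decrease $c$ so that also $|w-u|\le n^{-c}|u|$.

Comparing the coefficients of $\theta_0$ in (7) yields

$$w^\top(M'-M)v=hn\sum_{l\in J}(w^\top M_{l,T}x)(x^\top M'_{0,l-1}v).$$

Replace $w,M_{l,T},M'_{0,l-1}$ by $u,E_{T-l},E_{l-1}$. The total error is $\lesssim n^{-1-s-c}\,d\,|u||v|$. Since $P$ and $Q$ commute with $B$, the resulting sum is

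$$hn\sum_{l\in J}(u^\top E_{T-l}u)(v^\top E_{l-1}v).$$

Every term is nonnegative. As $s>0$, we have $T\ge N$, and at least $n^k/2$ elements of $J$ lie in the last $N$ steps. For these, the first factor is $\Omega(|u|^2)$, and the second is at least $e^{-(1+\omega)t_T}|v|^2$.

The sum is therefore $\gtrsim n^{-1-s}|u|^2|v|^2$. Genericity gives $|u||v|\gtrsim d$, so the error is negligible. Dividing by $|v|$ proves the lemma. ∎

**Proof of Lemma IV.10.** The first statement follows from Lemma IV.7(b) and $|E_Tu|\le e^{-(\kappa-\omega)t_T}|u|$.

For the second, let $\ell=\lfloor T/N\rfloor=O(\ln n)$. For $1\le r\le\ell$, write

$$F_r=(M'_{T-rN,\,T-(r-1)N})^\top=E_N+Z_r,\qquad\|Z_r\|\le\rho.$$

Put $q=e^{-(\kappa-\omega)t_N}=\Omega(1)$ and $K=E_N/q$. Then $K$ has norm at most one on the range of $P$, and $K^{-1}$ has norm at most one on its orthogonal complement. Consider the equations, for $0\le r\le\ell$,

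$$z_r=K^ru+\frac1q\sum_{j=1}^rK^{r-j}PZ_jz_{j-1}-\frac1q\sum_{j=r+1}^{\ell}K^{r-j}(I-P)Z_jz_{j-1}.$$

In the norm $\max_r|z_r|$, the right-hand side is a contraction with constant $\ell\rho/q\le1/2$. Its unique fixed point satisfies $\max_r|z_r|\le2|u|$ and $|z_0-u|\le2\ell\rho|u|/q$.

Subtracting $K$ times equation $r-1$ from equation $r$ gives $z_r-Kz_{r-1}=Z_rz_{r-1}/q$. That is, $F_rz_{r-1}=qz_r$. Take $w=z_0$. By (3),

$$|M'^\top w|\le|F_\ell\cdots F_1w|=q^\ell|z_\ell|\lesssim n^{-\kappa s}|u|.\qquad∎$$

### D. Stochastic Gradient Langevin Dynamics Detailed Analysis

**Proof of Lemma IV.6.** We use only $\|X\|^2\le2\kappa n$ and $\max_p|x_p|^2\lesssim d$, which hold for both datasets.

*Shuffled orders.* The count of an index in any window differs from the window's length divided by $n$ by at most two. This proves the count condition.

List the rows of $X$ in the order of one epoch, and put $\lambda=hn/(1-h\tau^{-2})$. Each step multiplies by $(1-h\tau^{-2})(I-\lambda x_px_p^\top)$. Let $\Lambda$ be the strictly lower triangular part of $XX^\top$. If $z_p=(I-\lambda x_px_p^\top)z_{p-1}$ and $r_p=x_p^\top z_{p-1}$, then

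$$(I+\lambda\Lambda)r=Xz_0,\qquad z_n=z_0-\lambda X^\top r.$$

The product over the epoch is therefore

$$(1-h\tau^{-2})^n\big(I-\lambda X^\top(I+\lambda\Lambda)^{-1}X\big). \tag{9}$$

Repeated halving splits the lower triangle into $\lceil\log_2n\rceil$ families of rectangular blocks, where the blocks of one family share no rows or columns. Each block is a submatrix of $XX^\top$, so $\|\Lambda\|\le\lceil\log_2n\rceil\|X\|^2$.

Since $\lambda\|X\|^2=O(n^{-k})$, the matrix (9) equals

$$I-nhA+O(n^{-2k}\ln n)=e^{-nhA}+O(n^{-2k}\ln n)$$

in operator norm. For part of an epoch, the same formula shows that the product is $I+O(n^{-k})$, as is the corresponding exponential. A window of at most $N$ steps contains at most two partial epochs and $O(n^k)$ full ones. All factors are contractions, so the errors add up to $O(n^{-k}\ln n)$.

*Orders with replacement.* By Chernoff's inequality, each count bound fails with probability $e^{-\Omega(n^k)}$. Put $\bar M=I-hA$ and $R=n\max_p|x_p|^2$. Telescoping gives

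$$M_{j,l}-\bar M^{\,l-j}=-h\sum_{r=j+1}^l\bar M^{\,l-r}(H_r-A)M_{j,r-1}.$$

As $\mathbb EH_r=A$, the terms $Y_r$ of this sum are martingale differences, each of norm at most $hR$. Also $\mathbb E(H_r-A)^2\preceq RX^\top X$. Hence $\sum_r\mathbb E_{r-1}Y_rY_r^\top$ and $\sum_r\mathbb E_{r-1}Y_r^\top Y_r$ both have norm at most $2\kappa nRNh^2\le4\kappa hR$.

The matrix Freedman inequality [18, Corollary 1.3] states that if $d\times d$ martingale differences have norm at most $R_0$, and these two sums have norm at most $V$, then

$$\Pr\Big(\Big\|\sum_rY_r\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2/2}{V+R_0z/3}\Big).$$

Here $hRL\lesssim Ln^{a-1-k}$, so $hRL\le1$. The sum thus has norm $O(\sqrt{hRL})$ except with probability $2de^{-L}$. Finally, $\|\bar M^{\,l-j}-e^{-(l-j)hA}\|\le Nh^2\|A\|^2\le n^{-k}$. A union bound over polynomially many windows and indices completes the proof. ∎

**Proof of Lemma IV.7.** Cut the interval into $O(\ln n)$ blocks of length at most $N$. By regularity, a block of length $r$ has singular values in $[e^{-\kappa t_r-o(1)},e^{-t_r+o(1)}]$. Multiplying these bounds gives (a). Replacing the blocks by exponentials one at a time gives (b).

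For (c), unrolling (1) gives

$$W_l=\sum_{j=1}^lM_{j,l}\big(-h\tau^{-2}\theta^*+\sqrt{2h}\,\xi_j+hn\,x_{i_j}\zeta_{i_j}\big).$$

In direction $w$, the first two terms have $\|\cdot\|_2$ norms at most $hl|w|/\tau$ and $\sqrt{2hl}\,|w|$. These suffice because $hl\lesssim1/n$.

For the third term, put $w_j=M_{j,l}^\top w$, so that $w_{j-1}=(I-hH_j)w_j$. By (3),

$$|w_{j-1}|^2\le|w_j|^2-hn(x_{i_j}^\top w_j)^2.$$

Summing gives $hn\sum_j(x_{i_j}^\top w_j)^2\le|w|^2$. Each index occurs $\lesssim n^k$ times, so by Cauchy–Schwarz the variance of the third term is

$$\sum_p\Big(hn\sum_{j:\,i_j=p}x_p^\top w_j\Big)^2\lesssim hn\cdot n^k|w|^2=|w|^2/n.\qquad∎$$

## Appendix B. Membership Attack

**Proof of Theorem IV.11, part 1.** All estimates below hold with probability $1-o(1)$. Put $\alpha=n^{a-1-s}$ and

$$\nu=\min\{g(s),\ c/2,\ (k+a-1)/2\}>0.$$

Lemma IV.6 with $L=\ln^2n$ gives $\rho\lesssim n^{a-1-\nu}$. By Claim C.2, $\|A-B\|\lesssim d$ and the candidate is generic.

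Let $D^\circ$ be $D$ with the candidate zeroed out, so that $D^\circ=D$ for a fresh candidate. Its precision $A^\circ$ differs from $B$ by a matrix of rank at most $m$ and norm $\lesssim d$. By (8) in Frobenius norm,

$$\|e^{-ThA^\circ}-E_T\|_F\lesssim\sqrt m\,d\,n^{-1-s}.$$

The vector $x$ is independent of $(A^\circ,B)$. Markov's inequality therefore gives

$$|(e^{-ThA^\circ}-E_T)Px|\lesssim\sqrt m\,\alpha\lesssim n^{-c/2}\alpha|u|.$$

Together with Lemma IV.7(b) and (5), this yields $|M^{\circ\top}u|\lesssim n^{-\nu}\alpha|u|$. For a member, we also apply Lemma IV.9 with $w=u$. Thus

$$|M^\top u|\lesssim n^{-\nu}\alpha|u|\ \ \text{(fresh)},\qquad |M^\top u|\gtrsim\alpha|u|\ \ \text{(member)}. \tag{10}$$

Condition on all covariates and the order. By Lemma IV.7(c), whose remainder does not involve $\theta_0$,

$$Y:=\theta_T-\mu_B=M(\theta_0-\theta^*)+W,$$

where $W$ has standard deviation $\lesssim n^{-1/2}\le n^{-\nu}\tau\alpha$ in every direction. The vector $\theta_0-\theta^*$ is isotropic, with variance between $\tau^2$ and $2\tau^2$.

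We also have $\|M\|_F=\sqrt d\,n^{-s+o(1)}$. The upper bound follows from Lemma IV.7(a). The lower bound follows by comparing $M$ with $E_T$ on the range of $Q$, which has dimension at least $d_0$.

The triangle inequality now gives $\|Y\|_2=\tau\sqrt d\,n^{-s+o(1)}$. By (10), it also shows that $\|u^\top Y\|_2$ is $\lesssim n^{-\nu}\tau\alpha|u|$ for a fresh candidate and $\gtrsim\tau\alpha|u|$ for a member.

Both $Y$ and $u^\top Y$ are centered Gaussians. By Claim C.1, their magnitudes are within a factor $\ln n$ of these norms. The cosine in (2) is therefore $\lesssim n^{-\nu}\sqrt d/n$ for a fresh candidate and $\gtrsim\sqrt d/n$ for a member. Any $\iota\in(0,\nu)$ separates the two cases. ∎

**Proof of part 2.** Write $\theta_T=U+\sqrt{2h}\,\xi_T$, and define

$$\tilde\theta=U\,\mathbf 1\{|U|\le n^{C_1+1}\}+\sqrt{2h}\,\xi_T.$$

By (4), $\tilde\theta=\theta_T$ with probability $1-o(1)$.

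Let $\mathcal F$ consist of $\theta^*$, the visible records and the order. Given $\mathcal F$, the hidden records $z_1,\dots,z_m$ are independent, and each has the law of a fresh record. Independence and the capacity bound for a Gaussian channel give

$$\sum_{p=1}^mI(z_p;\tilde\theta\mid\mathcal F)\le I(z_1,\dots,z_m;\tilde\theta\mid\mathcal F)\le\frac d2\ln\Big(1+\frac{n^{2C_1+2}}{2hd}\Big)=O(d\ln n).$$

The $p$-th summand is the KL divergence between the joint law of $(z_p,\tilde\theta,\mathcal F)$ and the same law with $z_p$ replaced by a fresh record. By Pinsker's and Jensen's inequalities, the average total variation distance is $O(\sqrt{d\ln n/m})=o(1)$. ∎

## Appendix C. Auxiliary Claims

**Claim C.1.** *If $Z$ is a centered Gaussian vector with $\mathbb E|Z|^2=1$, then for $\lambda>0$,*
$$\Pr(|Z|>\lambda)\le2e^{-\lambda^2/4},\qquad\Pr(|Z|<1/\lambda)\le2/\lambda.$$

*Proof.* Write $|Z|^2=\sum_jc_j\chi_j^2$, with independent standard Gaussians $\chi_j$ and weights $c_j\ge0$ summing to one. Jensen's inequality gives $\mathbb Ee^{|Z|^2/4}\le\sqrt2$. Also $\mathbb Ee^{-\lambda^2|Z|^2/2}=\prod_j(1+\lambda^2c_j)^{-1/2}\le1/\lambda$. Apply Markov's inequality to each. ∎

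**Claim C.2.** *The event $\mathcal G$ has overwhelming probability, as does $\|\sum_{p\le m}x_px_p^\top\|\lesssim d$ for $m\le d$. For either choice of $B$ used above, a given record or candidate is generic with probability $1-o(1)$, and with overwhelming probability if $a>0$.*

*Proof.* For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [19, Corollary 5.35]. Taking $t=\ln n$ gives both matrix bounds. Claim C.1 gives the bound on the rows.

By Weyl's inequality, $P$ and $Q$ then have rank at least $d_0$. Now $x$ is independent of $B$, and $\Sigma\succeq I$. Given any $B$ with these ranks, each of $|Px|^2$ and $|Qx|^2$ stochastically dominates a chi-square variable with $d_0$ degrees of freedom. The probability that this variable is below $d_0/\ln n$ is $o(1)$ by Claim C.1, and at most $e^{-d_0/16}$ by Chernoff's inequality. ∎

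**Claim C.3.** *Let $Z=z+G\chi$ and $Z'=z'+G'\chi$ for a standard Gaussian vector $\chi$. Suppose that both covariances are at least $\sigma^2I$, with $\sigma>0$, and that $\mathbb E|Z-Z'|^2\le\sigma^2\Gamma^2$. Then their laws are $(\epsilon,\delta)$-indistinguishable with $\epsilon=O\big((\Gamma+\Gamma^2)\ln(2/\delta)\big)$.*

*Proof.* Put $V=GG^\top$ and $V'=G'G'^\top$. The hypothesis says that $|z-z'|^2+\|G-G'\|_F^2\le\sigma^2\Gamma^2$.

Let $r_j$ be the singular values of $V'^{-1/2}G$. Those of $V'^{-1/2}G'$ all equal one. Mirsky's inequality [20] bounds the Euclidean distance between ordered singular values by the Frobenius distance between the matrices. Hence $\sum_j(r_j-1)^2\le\Gamma^2$. Exchanging the two Gaussians gives $\sum_j(r_j^{-1}-1)^2\le\Gamma^2$.

After orthogonal changes of coordinates, the log-likelihood ratio evaluated at $Z$ has the law of

$$\sum_j\Big(\tfrac12(r_j^2-1)\chi_j^2-\ln r_j+r_jf_j\chi_j\Big)+\tfrac12|f|^2,$$

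where $|f|=|V'^{-1/2}(z-z')|\le\Gamma$. Since $-\ln r\le(r^{-2}-1)/2$, its mean is at most

$$\tfrac12\sum_j(r_j-r_j^{-1})^2+\tfrac12\Gamma^2\le3\Gamma^2.$$

The quadratic and linear coefficient vectors each have Euclidean norm at most $\Gamma+\Gamma^2$. By Bernstein's inequality and the Gaussian tail bound, the ratio exceeds the stated $\epsilon$ with probability at most $\delta$. This proves one inequality of Definition III.1, and symmetry proves the other. ∎

## References

[1] G. Heller and E. Fetaya, "Can stochastic gradient Langevin dynamics provide differential privacy for deep learning?" *IEEE SaTML*, 2023. arXiv:2110.05057.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] Y.-X. Wang, S. E. Fienberg, and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," *ICML*, 2015.

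[4] M. Welling and Y. W. Teh, "Bayesian learning via stochastic gradient Langevin dynamics," *ICML*, 2011.

[5] Y.-X. Wang, "Per-instance differential privacy," arXiv:1707.07708.

[6] R. Zhou and F. Liu, "On inherent privacy of posterior sampling: A unified Rényi-divergence framework," arXiv:2610.19573.

[7] R. Chourasia, J. Ye, and R. Shokri, "Differential privacy dynamics of Langevin diffusion and noisy gradient descent," arXiv:2102.05855.

[8] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," arXiv:2205.13710.

[9] A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus, "Differential privacy guarantees of Markov chain Monte Carlo algorithms," *ICML*, 2025.

[10] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," arXiv:2407.06496.

[11] H. Benarroch, J. Atif, and O. Cappé, "Certified per-instance unlearning using individual sensitivity bounds," arXiv:2602.15602.

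[12] S. Lin, E. D. Kolaczyk, A. Smith, and E. Paquette, "High-dimensional privacy-utility dynamics of noisy stochastic gradient descent on least squares," arXiv:2510.16687.

[13] B. Balle, G. Cherubin, and J. Hayes, "Reconstructing training data with informed adversaries," *IEEE S&P*, 2022.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[15] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[16] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, 2015.

[17] G. Papandreou and A. L. Yuille, "Gaussian sampling by local perturbations," *NeurIPS*, 2010.

[18] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

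[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[20] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, 1960.
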